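# When Can the Motifs of a Deep Hierarchical Stochastic Blockmodel Be Classified?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large networks tend to grow by acquiring more communities and more levels, while the communities themselves stay small. We ask whether two large subgraphs of a hierarchical stochastic blockmodel can then be tested for having the same motif. Let $R_1,\dots,R_\ell$ be the branching numbers of the hierarchy, listed from the bottom, and let $K=R_1\cdots R_\ell$ be the number of communities. Granting perfect community detection, we prove that a uniformly consistent test exists if and only if
$$\sum_{k=1}^{\ell}\frac{\log R_k}{R_1\cdots R_{k-1}}\to\infty .$$
In particular, the critical depth is the iterated logarithm $\log^*K$. If the branching numbers are bounded, there are two motifs a constant distance apart whose graph distributions are within total variation $K^{-c}$. Consistency is restored at any depth if each level contains $o(\log^*K)$ distinct motifs. The same criterion governs local alternatives when the communities are large and the hierarchy must be recovered from the graph.

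## 1 Introduction

Brains and social networks are often described as assemblies of small modules, grouped into larger modules, with the same designs recurring at each scale. Lyzinski, Tang, Athreya, Park and Priebe [1] formalize this picture as a hierarchical stochastic blockmodel (HSBM). Their procedure finds the subgraphs at one level, sorts them into *motifs* with a two-sample test, and recurses on one representative of each motif.

The theory in [1] fixes the hierarchy and lets every community grow. Its largest example looks quite different: Friendster has about 60 million users and a million local communities. A community of sixty vertices reveals its parameters only roughly, but a top-level subgraph contains a great many such communities. We ask whether this evidence adds up. *Can two large subgraphs be compared when none of their communities can be estimated consistently?*

The answer depends on one number. Suppose that each subgraph at height $k$ consists of $R_k$ subgraphs of height $k-1$, and put
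$$K_0=1,\qquad K_k=R_1\cdots R_k,\qquad K=K_\ell,\qquad S=\sum_{k=1}^{\ell}\frac{\log R_k}{K_{k-1}}. \tag{1}$$
We show that motifs can be classified consistently exactly when $S\to\infty$. The condition fails for the regular hierarchy discussed in [1], in which every subgraph splits into $R$ parts. In that case no procedure works, even if it is given the true hierarchy and has to choose between two known motifs. Table 1 summarizes the situation.

| Setting | Consistent comparison | Reference |
|---|---|---|
| Fixed hierarchy, growing communities | yes | [1], [2], [3] |
| Bounded communities, matched across the graphs | yes | Remark 1 |
| Bounded communities, unmatched | iff $S\to\infty$ | Theorem 8 |
| The same, with bounded branching | no | Corollary 9 |
| The same, with $o(\log^*K)$ motifs per level | yes | Theorem 11 |

*Table 1. Existence of uniformly consistent motif tests. In the last four rows $K\to\infty$.*

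The nonparametric tests of [2], [3] concern a fixed latent dimension. Al-Qadhi, Levin and Lyzinski [4] test for repeated motifs given the tree, the memberships and the assignment of subgraphs to motifs. Dan [5] studies two-sample testing without a vertex correspondence, and Li et al. [6] study recovery of the hierarchy itself. With one level, our problem is one of mixture deconvolution, as in [7], [8]; Nguyen [9] treats a two-level Bayesian problem. We know of no earlier result on motif comparison with growing depth.

The sum $S$ comes from a different subject. Its divergence characterizes the standardness of split-word filtrations, by work of Vershik, Heicklen, Laurent and Ceillier [10], [11]; see [12] for the history. We borrow from that literature the distance on labelled trees and the counting of words modulo tree automorphisms. Such counting shows that when $S$ is bounded there are exponentially many well-separated motifs. This obstructs estimation, but it does not obstruct testing: matched communities are just as hard to estimate and are easy to compare. Our main technical contribution is to construct, for every hierarchy with bounded $S$, two separated motifs whose *data* are nearly identical in distribution.

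Section 2 defines the model. Section 3 states the criterion and its consequences. Section 4 treats repeated motifs, and Section 5 treats an unknown hierarchy. The longer proofs are in the appendix.

## 2 Background

**Notation.** Logarithms are natural, and $\log^*K$ is the number of logarithms needed to bring $K$ to at most 1. We write $[q]=\{1,\dots,q\}$ and $\mathrm{TV}$ for total variation distance. The *overlap* of discrete laws $P_1,\dots,P_q$ is $\sum_o\min_aP_a(o)$. It is at least $1-\sum_a\mathrm{TV}(P_a,Q)$ for any law $Q$. If the overlap is at least $1-s$, we can write $P_a=(1-s)Q+sQ_a$. Thus $P_a$ can be sampled by someone who is told $a$ only with probability $s$.

**Definition 1 (Shape).** A *shape* is a sequence of integers $R_1,\dots,R_\ell\ge2$. Its tree has $K$ leaves, at height 0, and each node of height $k$ has $R_k$ children.

Each leaf will carry a *primitive* $\theta\in\Theta$, which is a stochastic blockmodel with block probability matrix $B_\theta$. Let $t_H(\theta)$ be the homomorphism density of a finite graph $H$ in this model.

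**Assumption 1 (Primitives).** $(\Theta,\rho)$ is a fixed infinite compact metric space of diameter at most 1. The functions $t_H$ are continuous on $\Theta$ and separate its points.

Erdős–Rényi models with edge probability in a closed interval satisfy this assumption. So does any infinite family of distinct blockmodels that is compact in the cut distance [14].

**Definition 2 (HSBM).** Fix $m>0$. Let $p_1>\dots>p_\ell\ge0$ be such that every $B_\theta-p_1\mathbf 1\mathbf 1^\top$ is positive semidefinite with positive entries. Given $x\in\Theta^K$, draw $\mathrm{Poisson}(mK)$ vertices and send each to a uniformly random leaf. The vertices at leaf $i$ form a *community*, whose graph is drawn from $x_i$. Two vertices whose leaves first meet at height $k\ge1$ are joined independently with probability $p_k$.

This is a random dot product graph. In the terminology of [1] it is an $(\ell+1)$-level HSBM with affinity at every level. The mean community size $m$ stays fixed until Section 5, while the shape varies.

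**Assumption 2 (Perfect detection).** The shape is known, and we observe the nested partition of the vertices along with the graph.

This assumption isolates the classification step, and it only strengthens our impossibility results. Given the partition, edges between communities carry no information about $x$. The data are therefore equivalent to the array of $K$ independent community graphs, some possibly empty, modulo automorphisms of the tree. We call the law of this object $P_x$.

**Definition 3 (Motif distance).** For $x,y\in\Theta^K$, let
$$d(x,y)=\min_\sigma\frac1K\sum_{i=1}^K\rho(x_i,y_{\sigma(i)}),$$
where $\sigma$ ranges over automorphisms of the tree.

Thus $d$ is the average change per community needed to make the two hierarchies agree. By affinity, the edge probabilities determine the tree. Hence $d(x,y)=0$ exactly when the two models have the same motif in the sense of [1].

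There is also a recursive description. Let $\mathcal M_0=\Theta$, and let $\mathcal M_k$ be the finitely supported probability measures on $\mathcal M_{k-1}$ with the 1-Wasserstein distance. Identify a motif of height $k$ with the uniform measure on the motifs of its children. By Birkhoff's theorem the resulting distance is $d$, and we write $d$ on every $\mathcal M_k$. Estimators may take values in $\mathcal M_\ell$; projecting back to $\Theta^K$ at most doubles their error.

We use just two facts about a single community.

**Lemma 4.**

(i) For every $\varepsilon\in(0,1)$ there are a finite set $\Theta_0\subset\Theta$, a Markov kernel $\kappa$ from $\Theta$ to $\Theta_0$, statistics $(U_a)_{a\in\Theta_0}$ of one community, and $B\ge1$ such that, for all $\theta$,
$$\sum_a\kappa(\theta,a)\rho(\theta,a)\le\varepsilon,\qquad \mathbb E_\theta U_a=\kappa(\theta,a),\qquad \mathbb E_\theta\Big(\sum_a|U_a|\Big)^2\le B.$$

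(ii) For every $N$ and $u>0$ there are $N$ distinct primitives whose community laws have overlap at least $1-u$.

*Remark 1.* Suppose that the communities of two independent graphs are matched. For a matched pair, $\sum_{a,a'}U_aU'_{a'}\rho(a,a')$ has mean within $2\varepsilon$ of $\rho(x_i,y_i)$ and variance at most $B^2$. Averaging estimates $K^{-1}\sum_i\rho(x_i,y_i)$ to within $2\varepsilon+O(K^{-1/2})$, whatever the shape. The difficulty below therefore comes from the unknown matching.

We also need a covering theorem of Daskalakis, Kamath and Tzamos [13, Theorem 2]. An $(L,v)$-*Poisson multinomial distribution* is the law of the histogram of $L$ independent, not necessarily identically distributed, variables with values in $[v]$.

**Theorem 5.** There is an integer $C_0\ge2$ such that, for all $L$, $v$ and $\zeta\in(0,1/2]$, the $(L,v)$-Poisson multinomial distributions have a $\zeta$-cover in total variation of size at most $L^{v^2}\exp((v/\zeta)^{C_0})$.

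## 3 Classifying motifs in the HSBM

Consider a sequence of shapes. We say that motifs can be *classified* if, for every $\varepsilon>0$, there are tests of
$$H_0:\ d(x,y)=0\qquad\text{against}\qquad H_A:\ d(x,y)\ge\varepsilon,$$
based on independent draws from $P_x$ and $P_y$, whose worst-case error probabilities tend to zero. We say that motifs can be *estimated* if some estimator satisfies $\sup_x\mathbb E\,d(\hat x,x)\to0$.

Our estimator first replaces motifs by finite random summaries. Fix $\varepsilon$, the objects in Lemma 4(i), and integers $1\le R'_k\le R_k$. A *sketch* of a primitive $\theta$ is a draw from $\kappa(\theta,\cdot)$. A sketch of a motif of height $k$ is the uniform measure on independent sketches of $R'_k$ of its children, sampled without replacement. It involves $K'_k=R'_1\cdots R'_k$ communities and has $N_k$ possible values, where
$$N_0=|\Theta_0|,\qquad N_k=\binom{N_{k-1}+R'_k-1}{R'_k}\le N_{k-1}^{R'_k}. \tag{2}$$
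Put $b=\log(N_0B/\varepsilon^2)$ and $A_k=\lceil4^k/\varepsilon^2\rceil$.

> **Algorithm 1: Estimating a motif**
>
> *Step 1.* For $k=1,\dots,\ell$, set $R'_k=A_kN_{k-1}$ if this is at most $R_k/2$, and $R'_k=R_k$ otherwise.
>
> *Step 2.* Find a level $k$ with $R_k\ge\exp(bK'_{k-1})$.
>
> *Step 3.* Below each node of height $k-1$, sample $K'_{k-1}$ communities as for a sketch. Form the product over these communities of the signed measures $\sum_aU_a\delta_a$, and push it forward to the set of sketches.
>
> *Step 4.* At each node of height $k$, average its children's signed measures. Estimate its motif by the probability measure nearest in $\ell_1$ to this average.
>
> *Step 5.* Assemble these estimates along the tree above height $k$.

**Proposition 6.** For every $\varepsilon\in(0,1)$ there is $S_0(\varepsilon)$ such that, whenever $S>S_0(\varepsilon)$, Step 2 succeeds and $\sup_x\mathbb E\,d(\hat x,x)\le3\varepsilon$.

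No individual term of $S$ needs to be large, because the subsampling in Step 1 lets small terms accumulate. The converse is the main part of the paper.

**Proposition 7.** For all $S_1,\tau>0$ there is $\varepsilon>0$ such that every shape with $S\le S_1$ carries motifs $x,y$ with
$$d(x,y)\ge\varepsilon\qquad\text{and}\qquad\mathrm{TV}(P_x,P_y)\le\tau.$$

The construction climbs the tree in stages. At each stage, motifs encode words, and the data reveal each letter only with a small probability $s$. By pigeonhole, many arrangements of these motifs produce almost the same data. Since $S$ is bounded, the tree has too few automorphisms to bring these arrangements close together. They can therefore serve as the letters of the next stage, with $s$ replaced by $s^2$. The losses in distance are summable over the stages.

**Theorem 8.** Under Assumptions 1 and 2, the following are equivalent for any sequence of shapes:

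(a) $S\to\infty$;

(b) motifs can be estimated;

(c) motifs can be classified.

*Proof.* Proposition 6 gives (a)⇒(b). For (b)⇒(c), reject when $d(\hat x,\hat y)>\varepsilon/2$, and apply the triangle and Markov inequalities. If (a) fails, pass to a subsequence on which $S$ is bounded and take $\tau=1/2$ in Proposition 7. The null law $P_x\otimes P_x$ and the alternative law $P_x\otimes P_y$ are then within $1/2$. The two error probabilities of any test sum to at least $1/2$, so (c) fails. ∎

If every $R_k\le R$, then $S\le2\log R$. In this case the construction gives a bound that improves as the graphs grow.

**Corollary 9.** There is an absolute constant $c>0$ with the following property. For every $R$ there is $\varepsilon>0$ such that every shape with $\max_kR_k\le R$ carries motifs with $d(x,y)\ge\varepsilon$ and $\mathrm{TV}(P_x,P_y)\le K^{-c}$.

Thus even $o(K^c)$ independent copies of the whole graph cannot distinguish these two motifs. We can also locate the depth at which failure first becomes possible.

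**Corollary 10.** If $\log^*K-\ell\to\infty$, motifs can be classified. There are shapes with $K\to\infty$ and $\ell\le\log^*K+O(1)$ for which they cannot.

*Proof.* Suppose $S\le S_1$ and put $a=S_1+1$. Then $K_k\le\exp(aK_{k-1})$, so $z_k=2aK_k$ satisfies $z_k\le e^{z_{k-1}}$. Hence $\log^*K\le\ell+\log^*(2a)$, and the first claim follows from Theorem 8.

For the second, take $R_k=\lceil\exp(K_{k-1}^{1/2})\rceil$. Then $S$ is bounded, and $z_k=K_k^{1/4}$ satisfies $z_k\ge e^{z_{k-1}}$ as soon as $z_{k-1}\ge4$. ∎

## 4 Repeated motifs

The cortical column conjecture, which motivates [1], suggests that few motifs occur at each scale. Call $x$ *$M$-repetitive* if, at every height, its subtrees have at most $M$ distinct motifs. Neither these motifs nor their positions are assumed known.

**Theorem 11.** Under Assumptions 1 and 2, if $M=o(\log^*K)$, then $M$-repetitive motifs can be estimated and classified along any sequence of shapes.

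In particular, repetition removes the obstruction in Corollary 9. The proof divides the levels into long windows. With few motifs, a typical subtree at the top of a typical window consists of nearly identical subtrees at the bottom of that window. Their arrangement then hardly matters, and their data can be pooled. The argument is in the spirit of the decomposition theorem for finite inhomogeneous Markov chains [15], though it does not use that theorem.

## 5 Classification from the adjacency matrix

When communities are bounded, Assumption 2 is side information. We now give a regime in which it is not needed.

Let $m$ grow and let $n=mK$. Take $\Theta=[0,1]$ with $\rho(\theta,\theta')=|\theta-\theta'|$. Let primitive $\theta$ be the Erdős–Rényi model with edge probability $p_0+\theta/m$, where $p_0\in(0,1)$ is fixed and exceeds $p_1$. The scale $1/m$ is the precision available from one community. Classification now asks whether the whole graph can resolve an arbitrarily small fraction of that scale.

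**Theorem 12.** Suppose that the shape and $p_0,\dots,p_\ell$ are known. Put $\alpha=\min_k(p_{k-1}-p_k)$, and assume $m\alpha^4/(K\log n)\to\infty$. Then Theorems 8 and 11 hold for this model when only the adjacency matrices are observed.

For a regular hierarchy, therefore, every vertex can be placed correctly at every level, and yet all $K$ communities together have the same worst-case resolution as one community, up to a constant.

## 6 Conclusion

Perfect community detection does not guarantee consistent motif classification. When each community carries bounded information, the quantity $S$ decides whether that information can be pooled. Unrestricted motifs can always be compared well below depth $\log^*K$, and sufficiently repetitive motifs can be compared at any depth.

We have not optimized the separation in Proposition 7, so the results make no numerical claim about a network of a given size. They concern the distance $d$, which respects every level of the hierarchy; distances that discount some levels may behave differently. Finally, Corollary 9 shows that Theorem 11 needs some restriction on $M$, but we do not know whether $o(\log^*K)$ is the right one.

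## Appendix

### Proof of Lemma 4

(i) Count the injective homomorphisms of $H$ into a community and divide by $m^{|V(H)|}$. Because the community size is Poisson, this statistic has mean $t_H(\theta)$ and a second moment bounded uniformly in $\theta$.

The span of the $t_H$ contains the constants and is closed under products, by disjoint union. It is therefore dense in $C(\Theta)$ by the Stone–Weierstrass theorem.

Take a continuous partition of unity subordinate to small balls around a finite net $\Theta_0$, and mix it slightly with the uniform law on $\Theta_0$. This gives a strictly positive continuous kernel whose cost $\sum_a\kappa(\theta,a)\rho(\theta,a)$ is everywhere less than $\varepsilon$. Approximate all but one of its coordinates by elements of the span, and define the last so that they sum to one. A close enough approximation preserves positivity and the cost bound. The corresponding combinations of counts are the $U_a$.

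(ii) By inclusion–exclusion, the probability of each finite graph is a linear combination of the $t_H(\theta)$. By Scheffé's lemma, the community law is thus continuous in $\theta$ in total variation. Take $N$ distinct primitives close to an accumulation point of $\Theta$. ∎

### Proof of Proposition 6

We first analyze Steps 3 and 4.

**Lemma 13.** Suppose that every motif of height $k$ is within expected distance $\xi$ of its sketch. Given independent data from motifs $x_1,\dots,x_L$ of height $k$, where $L\ge\exp(bK'_k)$, Steps 3 and 4 produce $\hat\nu\in\mathcal M_{k+1}$ with
$$\mathbb E\,d\Big(\hat\nu,\frac1L\sum_i\delta_{x_i}\Big)\le\xi+\varepsilon.$$

*Proof.* Let $\hat\mu_i$ be the signed measure formed in Step 3. Its law does not depend on how the data are oriented in the tree. Since communities are independent, its mean $\mu_i$ is the law of the sketch of $x_i$, and $\mathbb E\|\hat\mu_i\|_1^2\le B^{K'_k}$.

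Let $\hat\mu$ and $\mu$ be the averages over $i$. By Cauchy–Schwarz and (2),
$$\mathbb E\|\hat\mu-\mu\|_1\le\big(N_kB^{K'_k}/L\big)^{1/2}\le\big((N_0B)^{K'_k}/L\big)^{1/2}\le\varepsilon.$$
The projection $\hat\nu$ satisfies $d(\hat\nu,\mu)\le\mathrm{TV}(\hat\nu,\mu)\le\|\hat\mu-\mu\|_1$. Coupling each motif with its sketch gives $d(\mu,L^{-1}\sum_i\delta_{x_i})\le\xi$. ∎

Call level $k$ *thinned* if $R'_k<R_k$. At such a level, imagine sketching all $R_k$ children before subsampling. Their sketches take at most $N_{k-1}$ values. Subsampling therefore changes their empirical law by at most $(N_{k-1}/R'_k)^{1/2}\le\varepsilon2^{-k}$ in expected total variation.

By induction, all sketches have expected error at most $2\varepsilon$. If Step 2 succeeds, Lemma 13 gives expected error at most $3\varepsilon$ at every node of the chosen height, and hence at the root.

Suppose that Step 2 fails. At a thinned level,
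$$\frac{\log R_k}{K_{k-1}}<b\,\frac{K'_{k-1}}{K_{k-1}}.$$
The ratio $K'_k/K_k$ at least halves at each thinned level, so these levels contribute at most $2b$ to $S$.

For the other levels, put $h_k=(\log N_k)/K_k$, which is nonincreasing by (2). At an unthinned level $R_k<2A_kN_{k-1}$, so
$$N_k\le\Big(\frac{e(N_{k-1}+R_k)}{R_k}\Big)^{R_k}\le\Big(\frac{3eA_kN_{k-1}}{R_k}\Big)^{R_k}.$$
Taking logarithms gives
$$\frac{\log R_k}{K_{k-1}}\le h_{k-1}-h_k+\frac{\log(3eA_k)}{K_{k-1}}.$$
Summing over both kinds of level,
$$S\le 2b+\log N_0+\sum_{k\ge1}2^{1-k}\log(3eA_k)=:S_0(\varepsilon).\qquad∎$$

### Proof of Proposition 7

For $0\le k\le\ell$, put
$$T_k=\sum_{h>k}\frac{K_k}{K_{h-1}}\log R_h,\qquad D_k=\lfloor T_k\rfloor+1.$$
Thus $T_k$ is the sum (1) for the part of the tree above height $k$, and $T_0=S$. For a large parameter $\lambda$, put
$$s=e^{-\lambda},\qquad q=\lceil e^{\sqrt\lambda}\rceil,\qquad q'=\lceil e^{\sqrt{2\lambda}}\rceil.$$
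The *$s$-erasure* of a word shows each coordinate independently with probability $s$ and blanks the others.

**Definition 14.** A *$(\lambda,\delta)$-cube at height $k$* is a family of motifs $x_w$ of height $k$, indexed by $w\in[q]^{D_k}$, with two properties.

(C1) $d(x_w,x_{w'})\ge\delta\,|\{i:w_i\ne w'_i\}|/D_k$ for all $w,w'$.

(C2) A single Markov kernel maps the $s$-erasure of $w$ to a sample from $P_{x_w}$, for all $w$.

**Proposition 15.** There are absolute constants $\lambda_*$ and $C$ with the following property. If $\lambda\ge\lambda_*$ and there is a $(\lambda,\delta)$-cube at height $k$, then at least one of the following holds.

(A) There is a $(2\lambda,(1-C/\sqrt\lambda)\delta)$-cube at some height $j>k$.

(B) There are $x,y\in\Theta^K$ with $d(x,y)\ge\delta$ and $\mathrm{TV}(P_x,P_y)\le e^{-\lambda/2}$.

We first deduce Proposition 7. Choose $\lambda_0\ge\lambda_*$ such that $e^{-\lambda_0/2}\le\tau$ and $\sum_{i\ge0}C/\sqrt{2^i\lambda_0}\le1/2$. With $\lambda=\lambda_0$, Lemma 4(ii) supplies $q^{D_0}$ primitives with overlap at least $1-s^{D_0}$. Their mutual distances are at least some $\delta_0>0$, which we may choose uniformly over $D_0\le S_1+1$.

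The erasure shows the whole word with probability $s^{D_0}$, so these primitives form a $(\lambda_0,\delta_0)$-cube at height 0. Apply Proposition 15 repeatedly. Heights increase, so (B) eventually holds, with $\delta\ge\delta_0/2$. This proves Proposition 7.

It remains to prove Proposition 15. Fix the cube, write $D=D_k$, and set
$$\gamma=\frac1{16C_0},\qquad\beta=\frac\gamma4,\qquad r=\frac8\gamma,\qquad C_1=\frac3{\beta\gamma}.$$
All inequalities below are for $\lambda$ larger than an absolute constant.

For $h\ge k$, let $J_h=K_h/K_k$ and $n_h=DJ_h$. A *word of height $h$* assigns an element of $[q]^D$ to each of the $J_h$ nodes of height $k$ in a tree of height $h$. Such a word $u$ has $n_h$ coordinates and defines a motif $x_u$.

Let $\Gamma_h$ be the automorphism group of the tree between heights $k$ and $h$. Its order is $\prod_{k<i\le h}(R_i!)^{J_h/J_i}$. Since $T_k\le D$,
$$\log|\Gamma_h|\le n_h,\qquad\text{and}\qquad\log R_{h+1}\le n_h\ \text{ if }h<\ell. \tag{3}$$
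Let $\operatorname{agr}(u,v)$ be the largest number of coordinates on which $u$ agrees with a $\Gamma_h$-translate of $v$. By (C1),
$$d(x_u,x_v)\ge\delta\big(1-\operatorname{agr}(u,v)/n_h\big). \tag{4}$$

The *view* of $u$ is the $\Gamma_h$-orbit of its $s$-erasure. By (C2), a kernel independent of $u$ maps this view to a sample from $P_{x_u}$: pick any representative, apply (C2) at each node of height $k$, and take the orbit. The view of a tuple of words is the multiset of their independent views.

The next lemma builds the new cube.

**Lemma 16.** Let $k\le h<j\le\ell$ and let $L,t\ge1$ be integers. Suppose that:

(i) a tree of height $j$ contains $tD_j$ disjoint groups of $L$ siblings of height $h$, covering at least a fraction $1-1/\sqrt\lambda$ of its nodes of height $h$;

(ii) the $L$-tuples of words of height $h$ fall into at most $e^{Ln_h}$ classes, such that the views of any $q'$ tuples in one class have overlap at least $1-s^2/t$;

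(iii) $\log(q'J_j/J_h)\le C_1n_h$.

Then (A) holds at height $j$, with $C=2C_1+5$.

*Proof.* Draw tuples $u_{i,a}$, for $(i,a)\in[D_j]\times[q']$, independently and uniformly from the largest class. Fix also an arbitrary filler word. The *rivals* of $u_{i,a}$ are the filler and the words in the tuples with other indices. By (iii), there are at most $e^{C_1n_h}$ rivals.

Put $\eta=(2C_1+4)/\sqrt\lambda$. Call $u_{i,a}$ *bad* if
$$\sum_{u\in u_{i,a}}\ \max_{v\text{ rival}}\operatorname{agr}(u,v)>\eta Ln_h.$$

Condition on the rivals. If $X$ counts the agreements between a uniformly random word and a fixed word, then $\mathbb E\,q^X=(2-1/q)^{n_h}\le e^{n_h}$. Summing over the rivals and their translates, (3) gives
$$\mathbb E\,q^{\max_v\operatorname{agr}(u,v)}\le e^{(C_1+2)n_h}$$
for a uniformly random word $u$. The words of a uniformly random tuple are independent, and restricting to the largest class multiplies probabilities by at most $e^{Ln_h}$. By Markov's inequality,
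$$\mathbb P(u_{i,a}\text{ is bad})\le e^{(C_1+3)Ln_h}q^{-\eta Ln_h}\le e^{-(C_1+1)Ln_h}.$$
There are at most $e^{C_1n_h}$ tuples, so we can fix a choice in which none is bad.

Assign $t$ groups to each $i\in[D_j]$. For $w\in[q']^{D_j}$, define $y_w$ by placing $u_{i,w_i}$ in every group assigned to $i$, and the filler at the uncovered nodes.

Suppose $w_i\ne w'_i$. Any automorphism matches each word in a group of $y_w$ assigned to $i$ with one of its rivals in $y_{w'}$. By (4), the average distance within such a group is at least $(1-\eta)\delta$. Together with (i), this gives (C1) with constant $(1-\eta)(1-1/\sqrt\lambda)\delta\ge(1-C/\sqrt\lambda)\delta$.

For each $i$, the laws of $t$ independent views of $u_{i,a}$, $a\in[q']$, have overlap at least $(1-s^2/t)^t\ge1-s^2$. These views can thus be generated from the $s^2$-erasure of $w_i$. The views of the filler do not depend on $w$. Since groups consist of siblings, all these views together determine the view of the whole word of height $j$. This gives (C2). ∎

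To verify (ii), we control the effective number of views. For a possible view $o$ at height $h$, let $\omega_h(o)$ be its largest probability under any word, and put
$$Z_h=\sum_o\omega_h(o)^\gamma\ge1.$$
At the starting height $Z_k\le(1+qs^\gamma)^D$, so $\log Z_k\le Dqs^\gamma$.

**Lemma 17.** For $h>k$, write $R=R_h$ and $Z=Z_{h-1}$. Then
$$\log Z_h\le R\log Z, \tag{5}$$
$$\log Z_h\le R\big(\gamma\log R+1+\log(1+Z/R)\big), \tag{6}$$
$$\log Z_h\le2R^\gamma Z\big(1+\log(R+1)\big). \tag{7}$$

*Proof.* A view at height $h$ is a multiset of $R$ independent views at height $h-1$. If its multiplicities are $(c_o)$, its probability is at most
$$\frac{R!}{\prod_oc_o!}\prod_o\omega_{h-1}(o)^{c_o}.$$
Put $z_o=\omega_{h-1}(o)^\gamma\le1$. Raising the multinomial coefficient to the power $\gamma$ does not increase it, so the multinomial theorem gives (5).

Alternatively, bound that coefficient by $R^R$. For $0<y<1$, we have $1-yz_o\ge(1-y)^{z_o}$, and so
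$$Z_h\le R^{\gamma R}y^{-R}\prod_o(1-yz_o)^{-1}\le R^{\gamma R}y^{-R}(1-y)^{-Z}.$$
Taking $y=R/(R+Z)$ gives (6).

For (7), call $o$ *rare* if $R^\gamma z_o\le1/2$. At most $2R^\gamma Z$ views are not rare, and each has at most $R+1$ possible multiplicities. By a union bound over positions, the probability of a multiset is at most $\prod_{o\text{ rare}}(R\,\omega_{h-1}(o))^{c_o}$. Hence
$$Z_h\le(R+1)^{2R^\gamma Z}\prod_{o\text{ rare}}(1-R^\gamma z_o)^{-1}\le(R+1)^{2R^\gamma Z}e^{2R^\gamma Z}.\qquad∎$$

Call a level $h>k$ *wide* if $R_h^{2\gamma}\ge\max(Z_{h-1},s^{-3})$.

**Lemma 18.** If $j\ge k$ and no level above $j$ is wide, then $\gamma T_j\le\log Z_j+4\lambda$.

*Proof.* We claim that every $h>j$ satisfies
$$\gamma\log R_h\le\log Z_{h-1}-\frac{\log Z_h}{R_h}+2\lambda.$$
If $R_h^{2\gamma}<s^{-3}$, this follows from (5). Otherwise $Z_{h-1}>R_h^{2\gamma}$, so $1+Z_{h-1}/R_h\le2Z_{h-1}/R_h^{2\gamma}$, and it follows from (6).

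Multiply by $K_j/K_{h-1}$ and sum over $h>j$. The terms involving $Z$ telescope, and $\sum_{h>j}K_j/K_{h-1}\le2$. ∎

*Proof of Proposition 15.* There are two cases.

**Case 1: some level above $k$ is wide.** Let $j$ be the last wide level, and put $R=R_j$ and $h=j-1$. Then $Z_h\le R^{2\gamma}$ and $R^{-2\gamma}\le s^3$. Lemma 18 and (7) give $D_j\le R^{4\gamma}$.

Take $t=1$ and $L=\lfloor R/D_j\rfloor\ge R^{1/2}$. The uncovered fraction is at most $D_j/R\le R^{-1/2}$, which gives (i). By (3), $\log(q'R)\le2\log R\le2n_h$, which gives (iii).

For (ii), merge all views with $\omega_h(o)<R^{-3}$ into one symbol. Under any word this symbol has probability at most $Z_hR^{-3(1-\gamma)}\le R^{-2}$. At most $Z_hR^{3\gamma}\le R^{5\gamma}$ other views remain. The merged view of an $L$-tuple is therefore Poisson multinomial on at most $2R^{5\gamma}$ symbols.

By Theorem 5, these laws have an $R^{-2\gamma}$-cover whose size has logarithm at most
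$$4R^{10\gamma}\log R+(2R^{7\gamma})^{C_0}\le R^{1/2}\le L.$$
Classify the tuples by a nearest element of the cover. For $q'$ tuples in one class, the merged views have overlap at least $1-q's^3$. Outcomes containing the merged symbol account for at most $LR^{-2}\le s^3$ of this overlap. The original views thus have overlap at least $1-(q'+1)s^3\ge1-s^2$. Lemma 16 gives (A).

**Case 2: no level above $k$ is wide.** Lemma 18 with $j=k$ gives $\gamma(D-1)\le Dqs^\gamma+4\lambda$, so $D=O(\lambda)$. By (5),
$$\log Z_h\le J_hDqs^\gamma\le J_hs^{3\beta}\qquad(h\ge k). \tag{8}$$

Suppose first that $J_\ell<s^{-3\beta}$. Take the words of height $\ell$ whose coordinates are all 1 and all 2, respectively. By (4), their motifs are at distance at least $\delta$. Both give the blank view with probability at least $1-n_\ell s\ge1-\sqrt s$. Hence (B) holds.

Otherwise let $j$ be the first level with $J_j\ge s^{-3\beta}$. By (8), $Z_{j-1}\le e$. Since $j$ is not wide, $R_j^{2\gamma}<s^{-3}$. With Lemma 18 and (8), this yields
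$$J_j\le s^{-2/\gamma},\qquad D_j/J_j=O(\lambda s^{3\beta}). \tag{9}$$

Let $h$ be the last level with $J_h\le s^{-2\beta}$, so that $k\le h<j$. Put $L=\lceil s^{-\beta}/J_h\rceil$. A group of $L$ siblings of height $h$ contains $V=LJ_h$ nodes of height $k$, and $s^{-\beta}\le V\le s^{-2\beta}$. Form as many disjoint groups as possible.

- If $L=1$, every node is covered, and $n_h\ge s^{-\beta}\ge\beta\lambda$.
- If $L>1$, then $J_h<s^{-\beta}$, $V\le2s^{-\beta}$ and $R_{h+1}>s^{-\beta}$. The uncovered fraction is at most $V/J_{h+1}\le2s^\beta$, and (3) again gives $n_h\ge\beta\lambda$.

Discard fewer than $D_j$ groups, so that their number is a multiple $tD_j$. By (9), this uncovers a further fraction of at most $D_jV/J_j=O(\lambda s^\beta)$. Thus $t\ge1$ and (i) holds. Also $\log(q'J_j)\le3\lambda/\gamma\le C_1n_h$, which gives (iii).

For (ii), put two tuples in the same class if they give the same probability to every view showing at most $r$ coordinates. Such a view is determined by the position in $[D]$ and the value of each shown coordinate, together with the height at which each pair of their nodes meets. There are at most $2+\log_2V$ possible heights. The number of these views is therefore at most
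$$(r+1)(Dq)^r(2+\log_2V)^{r^2}=e^{O(\sqrt\lambda)}.$$
The probability of a view showing $i\le r$ coordinates is $s^i(1-s)^{VD-i}$ times an integer between 0 and $(VD)^r$. So the logarithm of the number of classes is at most $e^{O(\sqrt\lambda)}\le V\le Ln_h$.

Within a class, the laws of the views agree on all outcomes showing at most $r$ coordinates. Their overlap is at least
$$1-(VDs)^{r+1}\ge1-s^{4/\gamma}\ge1-s^2/t,$$
because $VD\le s^{-1/2}$ and $t\le J_j\le s^{-2/\gamma}$. Lemma 16 gives (A). ∎

### Proof of Corollary 9

Run the construction with $S_1=2\log R$ and with $\lambda_0$ so large that $e^{3\lambda_0}>R^{2\gamma}$. No level is ever wide, so every stage falls under Case 2.

A stage with parameter $\lambda_i=2^i\lambda_0$ multiplies the number of communities by at most $e^{2\lambda_i/\gamma}$, by (9). The same holds for the final stage. If that stage has parameter $\lambda$, then $K\le e^{4\lambda/\gamma}$. Alternative (B) now gives $\mathrm{TV}(P_x,P_y)\le e^{-\lambda/2}\le K^{-\gamma/8}$. ∎

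### Proof of Theorem 11

Fix $\varepsilon$. By Proposition 6 we may assume $S\le S_0(\varepsilon)$, so that $K_k\le\exp((S_0(\varepsilon)+1)K_{k-1})$.

Let $k_0=0$, and let $k_{i+1}$ be the first level with $K_{k_{i+1}}/K_{k_i}\ge\exp(bK_{k_i})$, for as long as one exists. Let $k_I$ be the last level so defined. Each window satisfies $K_{k_{i+1}}\le\exp\exp(O(K_{k_i}))$, and likewise $K\le\exp(O(K_{k_I}))$. Hence $I\ge\frac12\log^*K-O(1)$, with constants depending on $\varepsilon$.

For $y\in\mathcal M_{k_{i+1}}$, let $\nu_y$ be the law of a random descendant of $y$ at height $k_i$. For $y,y'\in\mathcal M_{k_{i+1}}$, put
$$\Delta_i(y,y')=\mathbb E\,d(z,z'),\qquad z\sim\nu_y,\ z'\sim\nu_{y'}\ \text{independent}.$$
Using the independent coupling at each intermediate level shows that $d(y,y')\le\Delta_i(y,y')$.

Let $\mu_i$ be the empirical law of the motifs of $x$ at height $k_i$. Let $\Phi_i\in[0,1]$ be the mean distance between two independent draws from $\mu_i$. Then
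$$\Phi_i=\sum_{y,y'}\mu_{i+1}(y)\mu_{i+1}(y')\Delta_i(y,y')\ge\Phi_{i+1}+\sum_y\mu_{i+1}(y)^2\Delta_i(y,y).$$
Put $f_i=\sum_y\mu_{i+1}(y)\Delta_i(y,y)$. Since $\mu_{i+1}$ has at most $M$ atoms and $\Delta_i\le1$, Cauchy–Schwarz gives $f_i^2\le M(\Phi_i-\Phi_{i+1})$. Therefore
$$\frac1I\sum_{i<I}f_i\le\sqrt{M/I}.$$

The estimator chooses $i\in\{0,\dots,I-1\}$ uniformly at random. At a node of height $k_{i+1}$ with motif $y$, apply Lemma 13, without subsampling, to its descendants of height $k_i$. This gives $\hat\nu$ with $\mathbb E\,d(\hat\nu,\nu_y)\le2\varepsilon$.

Lift $\hat\nu$ to $\hat y\in\mathcal M_{k_{i+1}}$ by repeatedly taking point masses, so that $\nu_{\hat y}=\hat\nu$. Then
$$d(y,\hat y)\le\Delta_i(y,\hat y)\le\Delta_i(y,y)+d(\nu_y,\hat\nu).$$
Assembling these estimates gives $\mathbb E\,d(\hat x,x)\le\sqrt{M/I}+2\varepsilon$. Since $M/I\to0$ and $\varepsilon$ is arbitrary, motifs can be estimated. Classification follows as in Theorem 8. ∎

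### Proof of Theorem 12

The preceding proofs use the community laws only through Lemma 4. We verify that lemma with constants independent of $m$, and then recover the hierarchy.

For part (ii), the Kullback–Leibler divergence between the community laws at $\theta$ and $\theta'$ is at most $(m^2/2)\cdot O((\theta-\theta')^2/m^2)$. By Pinsker's inequality, $N$ equally spaced points in a sufficiently short fixed interval suffice.

For part (i), let $Q=\lceil\varepsilon^{-2}\rceil$, and let $\kappa(\theta,\cdot)$ be the law of $\mathrm{Bin}(Q,\theta)/Q$. Assign the vertices of the community independently and uniformly to $Q$ parts. With $A$ the adjacency matrix, set
$$Y_i=\frac{2Q^2}{m}\sum_{\{u,v\}\subset\text{ part }i}(A_{uv}-p_0).$$
By Poisson splitting the $Y_i$ are independent. They have mean $\theta$ and second moments bounded in terms of $Q$ alone. We may therefore take
$$U_{a/Q}=\sum_{F\subset[Q],\,|F|=a}\ \prod_{i\in F}Y_i\prod_{i\notin F}(1-Y_i).$$

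Finally, consider two vertices whose leaves meet at height $k$, with $k=0$ if the leaves coincide. Their number of common neighbors is Poisson with mean at most $n$. This mean is within 3 of its value $c_k$ at $x=0$. Writing $K_{-1}=0$ and expanding the squared difference of their rows of edge probabilities gives
$$c_0-c_k=m\sum_{j<k}(K_j-K_{j-1})(p_j-p_k)^2.$$
Hence $c_{k-1}-c_k\ge m\alpha^2$.

By a Poisson tail bound and a union bound over pairs, all common-neighbor counts are within $O(\sqrt{n\log n})=o(m\alpha^2)$ of their means, with probability tending to one uniformly in $x$. Rounding each count to the nearest $c_k$ then recovers the nested partition. The positive results thus hold without Assumption 2. The negative results hold because the adjacency matrix alone is less informative than the matrix together with the partition. ∎
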